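\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
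\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\hB}{\widehat{\bB}}
\newcommand{\hM}{\widehat{\bM}}
\newcommand{\hP}{\widehat{\bP}}
\newcommand{\hQ}{\widehat{\bQ}}
\newcommand{\tE}{\widetilde{\bE}}
\newcommand{\tL}{\widetilde{\bL}}
\newcommand{\tY}{\widetilde{\bY}}
\newcommand{\Mpop}{\bM_{\mathrm{pop}}}

\begin{document}

\title{\bf Two Averages and an Eigenvalue Equation: A Short Proof of the
Subspace Error Bound for Hybrid Reduced-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patients with a single medical encounter supply outcomes but no history.
The hybrid reduced-rank regression of Yin et al.\ (2025) pools $n_1$ such
records, at weight $\lambda$, with $n$ complete ones. Their main theorem gives
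the rate $\sqrt{q/(n+\lambda n_1)}$ for the loading space of $q$ outcomes.
We give a short proof from first principles. An average over subsets of
patients controls the fluctuation in one direction, an average over directions
controls its operator norm, and the eigenvalue equation gives the subspace
error. No matrix concentration inequality, Hanson--Wright inequality, Gaussian
comparison, net, or perturbation theorem is needed. Under the original
assumptions, the error is at most a constant times
$\sqrt{(q+t)/(n+\lambda n_1)}$ with probability at least $1-e^{-t}$. The
logarithmic factors suppressed in the original argument thus reduce to the
additive term $t$, and we show that this term cannot be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many patients in a medical database are seen only once. Their diagnoses cannot
be regressed on a history, but they still show which conditions occur together.
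\citet{Yin2025} used this observation in their Hybrid \& Integrative
Reduced-Rank Regression (HiRRR), which joins a reduced-rank regression
\citep{Izenman1975} for multi-record patients to a factor model for
single-record patients through a common loading matrix. Their main theoretical
result, Theorem~4.2, says that the two samples estimate the loading space at the
rate of one sample of size $n+\lambda n_1$.

Their proof expands the fluctuation of a pooled Gram matrix into eight terms and
bounds them by the matrix Bernstein inequality \citep{Tropp2012}, dropping
logarithmic factors along the way. It then constructs an auxiliary population
matrix and applies the theorem of \citet{DavisKahan1970}. The delicate term is
$\bE^\T\bP_X\bE$, where $\bE$ is the noise and $\bP_X$ is the hat matrix.
Appendix~D.2 of \citet{Yin2025} writes this term as a sum of independent matrices
by keeping only the diagonal of $\bP_X$. A complete proof must also handle the
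products of errors from different patients.

We know of no other proof of the theorem, although one can be assembled from
existing results. \citet{Zhang2019} bound matrices of the form $\bE^\T\bP_X\bE$
by a net argument and the Hanson--Wright inequality \citep{HansonWright1971};
one would add a bound for the signal--noise cross terms and the Davis--Kahan
theorem. The difficulty then lies inside the Hanson--Wright inequality.
\citet{RudelsonVershynin2013} prove it by treating the diagonal separately,
decoupling the rest, and passing to a Gaussian form that can be diagonalized.
\citet{Ziemann2025} removes the decoupling, and \citet{Skorski2026} obtains sharp
constants under a stronger normalization. Both keep the Gaussian comparison and
the diagonalization.

Our proof rests on two observations. First, the Gaussian steps serve to produce
the Frobenius norm of the coefficient matrix, and the HiRRR rate has no use for
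it: the sample size is a good enough variance bound. Second, with this weaker
target nothing has to be estimated separately. One identity, \eqref{eq:identity}
below, writes the diagonal, off-diagonal, and signal--noise terms together as an
average of sums of conditionally independent variables. The resulting lemma
applies directly to the observed responses of either sample. After it, a few
lines give the operator norm and a few more give the subspace error.

The underlying devices are known. Averaging over subsets is the decoupling device
of \citet{Bourgain1999}, which \citet{RudelsonVershynin2013} apply to the centered
off-diagonal part. The joint Laplace transform of a variable and its square also
appears in \citet{Skorski2026}. Replacing a net by uniform measures on balls is
an idea used by \citet{Zhivotovskiy2024}; we need only a volume ratio, without
the variational principle. Our last step is the usual argument behind the
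Davis--Kahan theorem, carried out directly. The contribution here is the
shortened route through these devices, with every step proved.

Section~\ref{sec:model} recalls the model and the estimator.
Section~\ref{sec:theory} states the error bound and relates it to the original
statement, and Section~\ref{sec:discussion} comments on its scope. The
assumptions and complete proofs are in Appendix~\ref{sec:proofs}.

\section{Model \& Estimator}\label{sec:model}

Let $\bY\in\RR^{n\times q}$ hold the outcomes of $n\ge1$ multi-record patients,
let $\bX\in\RR^{n\times p}$ be their fixed design matrix, and let
$\tY\in\RR^{n_1\times q}$ hold the outcomes of $n_1\ge0$ single-record patients.
The model of \citet{Yin2025} is
\[
  \bY=\bX\bA^\star\bB^{\star\T}+\bE,\qquad
  \tY=\tL^\star\bB^{\star\T}+\tE,
\]
where $\bA^\star\in\RR^{p\times r}$, the factors
$\tL^\star\in\RR^{n_1\times r}$ are unobserved, and the loading matrix
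$\bB^\star\in\RR^{q\times r}$ has orthonormal columns.

Let $\bP_X$ be the orthogonal projection onto the column space of $\bX$, and let
$r_x$ be its rank. For a weight $\lambda\in[0,1]$, put
\[
  \hM=\bY^\T\bP_X\bY+\lambda\,\tY^\T\tY,\qquad
  \Mpop=\EE\,\hM,\qquad N=n+\lambda n_1 .
\]
The columns of the HiRRR estimator $\hB\in\RR^{q\times r}$ are orthonormal
eigenvectors of $\hM$ for its $r$ largest eigenvalues, with ties broken
arbitrarily. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\op$ for the
operator norm, and $\preceq$ for the semidefinite order.

\section{Theoretical Results}\label{sec:theory}

\subsection{Error Bound}

The assumptions in Appendix~\ref{sec:proof} are those of \citet{Yin2025}, with
their implicit constants named and two unneeded conditions removed. The constant
$K$ bounds the size of the signal and the noise, $c_1-c_2$ is the margin between
them, and $\kappa$ bounds the noise covariance between the loading space and its
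complement.

\begin{theorem}[Subspace Error at Every Confidence Level]\label{thm:main}
Suppose that Assumptions~\ref{as:1}--\ref{as:4} hold, and let
$C=(1600K^2+\kappa)/(c_1-c_2)$. For every $t>0$, with probability at least
$1-e^{-t}$,
\begin{equation}\label{eq:main}
  \bigl\|\hB\hB^\T-\bB^\star\bB^{\star\T}\bigr\|_\op
  \;\le\; C\sqrt{\frac{q+t}{n+\lambda n_1}} .
\end{equation}
\end{theorem}

No further relation among $n$, $n_1$, $p$, $q$ and $r$ is required. Ordinary
reduced-rank regression is the case $\lambda=0$ or $n_1=0$.

\subsection{Confidence Level \& Sharpness}

\citet{Yin2025} state the rate $\sqrt{q/N}$ with failure probability
$c_3/(nq)+c_4/(n_1q)+c_5/(n_1r)$. In the proof they explicitly omit factors such
as $\log(nq)$ and work with orders in probability. Theorem~\ref{thm:main} gives
their result under either convention. Taking $t$ fixed gives
$O_{\mathbb P}(\sqrt{q/N})$, with no hidden logarithm. For
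$n_{\min}=\min(n,n_1)\ge1$, taking $t=\log(q\,n_{\min})$ gives
\begin{equation}\label{eq:level}
  \bigl\|\hB\hB^\T-\bB^\star\bB^{\star\T}\bigr\|_\op
  \le C\sqrt{\frac{2q+\log n_{\min}}{N}}
  \quad\text{with probability at least } 1-\frac1{nq}-\frac1{n_1q}.
\end{equation}
This improves on the omitted multiplicative logarithms. When
$\log n_{\min}=O(q)$, it is the original statement exactly as printed.

For smaller $q$, the printed statement is false if it is read with no logarithm
and with constants independent of the sample sizes. The next result shows that
no estimator could satisfy it. Let $\Phi$ be the standard normal distribution
function.

\begin{proposition}[Necessity of the Confidence Term]\label{prop:lower}
Let $q\ge2$, $p=r=1$, $\bX=\mathbf 1_n$ and $\bA^\star=1$. Let the entries of
$\tL^\star$ be uniform random signs and those of $\bE$ and $\tE$ be
$\mathrm N(0,1/4)$, all independent. For every estimator $\hB$ and every
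$0<t\le n+n_1$, there is a unit vector $\bB^\star$ such that
\[
  \Pr\Bigl(\bigl\|\hB\hB^\T-\bB^\star\bB^{\star\T}\bigr\|_\op
  >\frac13\sqrt{\frac{t}{n+n_1}}\Bigr)\;\ge\;\Phi(-\sqrt t).
\]
\end{proposition}

This model satisfies all four assumptions, also in their original form, with
$K=2$, $c_1=1$, $c_2=1/4$ and $\kappa=0$. Take $\lambda=1$, fix any $C_0>0$, and
let $q=o(\log n_{\min})$. With $t=9C_0^2q$, the error exceeds $C_0\sqrt{q/N}$ with
probability at least $\Phi(-3C_0\sqrt q)=n_{\min}^{-o(1)}$, whereas the printed
failure probability is $O(1/n_{\min})$. The logarithm in \eqref{eq:level} is
therefore unavoidable.

\section{Discussion}\label{sec:discussion}

The HiRRR bound follows from one scalar Taylor estimate, two averages, and the
eigenvalue equation. The price of the short route is that Lemma~\ref{lem:form}
has the sample size where the Hanson--Wright inequality has a squared Frobenius
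norm. This costs nothing here, because the assumed signal is of order $N$. For
much weaker signals, a bound that benefits from a small $r_x$ would need the finer
inequality. We have not tried to optimize the numerical constants.

The range $\lambda\in[0,1]$ is the one specified by \citet[Section~3.2]{Yin2025},
but it is not essential. For $\lambda>1$, inequality \eqref{eq:direction} holds
for $|s|\le1/(20\lambda)$ with $\lambda N$ in place of $N$. The choice
$s=\frac1{20}\sqrt{(q+t)/(\lambda N)}$ is admissible when $\lambda(q+t)\le N$ and
gives \eqref{eq:main} with $C\sqrt\lambda$ in place of $C$. That bound is trivial
otherwise.

\clearpage
\appendix
\noindent{\bf\LARGE Appendix}

\section{Proofs}\label{sec:proofs}

\subsection{Assumptions \& Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Call a random vector $\bxi$ \emph{$K$-sub-Gaussian} if it has mean zero and
$\EE\exp\{(\bv^\T\bxi)^2/K^2\}\le2$ whenever $\|\bv\|\le1$. Its coordinates may be
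dependent. Write $\bP^\star=\bB^\star\bB^{\star\T}$ and
$\bQ^\star=\bI_q-\bP^\star$.

\begin{assumption}[Sub-Gaussian Noise]\label{as:1}
The matrices $\bE$ and $\tE$ are independent. Each has i.i.d.\ $K$-sub-Gaussian
rows, with covariance $\bSigma_e$ and $\widetilde{\bSigma}_e$, respectively.
\end{assumption}

\begin{assumption}[Multi-record Signal]\label{as:2}
For some $c_1>0$,
$c_1n\,\bI_r\preceq\bA^{\star\T}\bX^\T\bX\bA^\star\preceq K^2n\,\bI_r$.
\end{assumption}

\begin{assumption}[Single-record Signal]\label{as:3}
The matrix $\tL^\star$ is independent of $(\bE,\tE)$ and has i.i.d.\
$K$-sub-Gaussian rows with covariance $\bSigma_L\succeq c_1\bI_r$.
\end{assumption}

\begin{assumption}[Noise Separation]\label{as:4}
For some $0\le c_2<c_1$ and $\kappa\ge0$, the matrix
$\bS=r_x\bSigma_e+\lambda n_1\widetilde{\bSigma}_e$ satisfies
$\|\bQ^\star\bS\bQ^\star\|_\op\le c_2N$ and
$\|\bQ^\star\bS\bP^\star\|_\op\le\kappa\sqrt{qN}$.
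\end{assumption}

\citet{Yin2025} take $\kappa=o(1)$. They also require positive definite noise
covariances and bounded rows of $\bX\bA^\star$, neither of which is used here.
We begin with two lemmas.

\begin{lemma}[One Coordinate]\label{lem:scalar}
If $\EE z=0$ and $\EE e^{z^2}\le2$, then for $|a|\le1/4$ and $b\in\RR$,
\[
  \EE\exp\{a(z^2-\EE z^2)+bz\}\le\exp\{12(a^2+b^2)\}.
\]
\end{lemma}

\begin{proof}
Let $U=a(z^2-\EE z^2)+bz$. Since $\EE z^2\le1$, we have
$|z^2-\EE z^2|\le\max(1,z^2)$. By $|bz|\le b^2+z^2/4$ and Cauchy--Schwarz,
\[
  |U|\le\tfrac14+b^2+\tfrac12z^2,\qquad
  U^2\le(a^2+b^2)(1+z^2+z^4)\le8(a^2+b^2)e^{z^2/2}.
\]
Now $e^U\le1+U+\frac12U^2e^{|U|}$, $\EE U=0$ and $8e^{1/4}<11$ give
\[
  \EE e^U\le1+11(a^2+b^2)e^{b^2}\le e^{12(a^2+b^2)}. \qedhere
\]
\end{proof}

\begin{lemma}[Averaging over Subsets]\label{lem:form}
Let $\bxi=\bmu+\bz\in\RR^m$, where $\bmu$ is fixed with $\|\bmu\|^2\le m$, and the
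$z_i$ are independent with $\EE z_i=0$ and $\EE e^{z_i^2}\le2$. Let $\bH$ be a
fixed symmetric matrix with $\|\bH\|_\op\le1$, and put
$T=\bxi^\T\bH\bxi-\EE[\bxi^\T\bH\bxi]$. Then
\[
  \EE e^{sT}\le e^{700ms^2}\qquad\text{for }|s|\le1/20 .
\]
\end{lemma}

\begin{proof}
For $J\subseteq\{1,\dots,m\}$, let $\bz^J$ be $\bz$ with the coordinates in $J$
set to zero, and let $\bw^J=\bH(\bmu+\bz^J)$. Then
\begin{equation}\label{eq:identity}
  T=2^{-m}\sum_J T_J,\qquad
  T_J=\sum_{i\in J}\bigl\{2H_{ii}(z_i^2-\EE z_i^2)+4w^J_iz_i\bigr\}.
\end{equation}
Indeed, half of the subsets contain $i$, and a quarter contain $i$ but not a given
$j\ne i$. So the average equals
$\sum_iH_{ii}(z_i^2-\EE z_i^2)+2\bz^\T\bH\bmu+\sum_{i\ne j}H_{ij}z_iz_j$, which is
$T$. By convexity, it suffices to bound $\EE e^{sT_J}$ for each $J$.

Given $\bz^J$, the vector $\bw^J$ is fixed and the summands of $T_J$ are
independent. Lemma~\ref{lem:scalar} and $\|\bw^J\|^2\le2m+2\|\bz\|^2$ yield
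\[
  \EE e^{sT_J}\le\EE\exp\bigl\{48ms^2+192s^2\|\bw^J\|^2\bigr\}
  \le e^{432ms^2}\prod_{i=1}^m\EE e^{384s^2z_i^2}.
\]
Since $384s^2\le1$, Jensen's inequality bounds each factor of the product by
$2^{384s^2}$. Finally, $432+384\log2<700$.
\end{proof}

We now prove the theorem. The left side of \eqref{eq:main} is at most $1$, and
$C\ge1$ because $c_1\le K^2$. We may therefore assume that $q+t\le N$. Put
$\Delta=(\hM-\Mpop)/(4K^2)$.

\bigskip
\noindent\textbf{Bounding $\bv^\T\Delta\bv$}:\\
Fix $\bv\in\RR^q$ with $\|\bv\|\le1$. Lemma~\ref{lem:form} applies to
$\bxi=\bY\bv/(2K)$ and $\bH=\bP_X$, by Assumptions~\ref{as:1} and~\ref{as:2}. It
also applies to $\bxi=\tY\bv/(2K)$ and $\bH=\bI_{n_1}$, with $\bmu=\mathbf 0$:
this vector is the average of $\tL^\star\bB^{\star\T}\bv/K$ and $\tE\bv/K$, and
$x\mapsto e^{x^2}$ is convex. The two centered forms $T$ and $\widetilde T$ are
independent, and $\bv^\T\Delta\bv=T+\lambda\widetilde T$. Hence
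\begin{equation}\label{eq:direction}
  \EE e^{s\bv^\T\Delta\bv}\le e^{700(n+\lambda^2n_1)s^2}\le e^{700Ns^2}
  \qquad\text{for }|s|\le1/20 .
\end{equation}

\medskip
\noindent\textbf{Bounding $\|\Delta\|_\op$}:\\
Let $\bu$ be a unit eigenvector of $\Delta$ with eigenvalue $\pm\|\Delta\|_\op$.
The ball of radius $1/8$ centered at $7\bu/8$ fills a fraction $8^{-q}$ of the
unit ball. Each of its points is $\bv=\alpha\bu+\bw$ with $\bw\perp\bu$,
$\alpha\ge3/4$ and $\|\bw\|\le1/8$, so that
$|\bv^\T\Delta\bv|\ge(\alpha^2-\|\bw\|^2)\|\Delta\|_\op\ge\|\Delta\|_\op/2$.
Let $\nu$ be the uniform distribution on the unit ball. For $0<s\le1/20$, Fubini's
theorem and \eqref{eq:direction} at $\pm s$ give
\[
  \EE e^{s\|\Delta\|_\op/2}
  \le8^q\int\EE e^{s|\bv^\T\Delta\bv|}\,d\nu(\bv)
  \le2\cdot8^q\,e^{700Ns^2}\le e^{3q+700Ns^2}.
\]
Take $s=\frac1{20}\sqrt{(q+t)/N}$. By Markov's inequality, with probability at
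least $1-e^{-t}$ we have $s\|\Delta\|_\op/2\le3q+700Ns^2+t\le5(q+t)$, and so
\begin{equation}\label{eq:fluct}
  \varepsilon:=\|\hM-\Mpop\|_\op\le800K^2\sqrt{N(q+t)} .
\end{equation}

\medskip
\noindent\textbf{Bounding the Subspace Error}:\\
Since $\bP_X\bX=\bX$ and
$\EE[\bE^\T\bP_X\bE]=\mathrm{Tr}(\bP_X)\bSigma_e=r_x\bSigma_e$,
\[
  \Mpop=\bB^\star\bigl(\bA^{\star\T}\bX^\T\bX\bA^\star
        +\lambda n_1\bSigma_L\bigr)\bB^{\star\T}+\bS .
\]
Thus $\bB^{\star\T}\hM\bB^\star\succeq(c_1N-\varepsilon)\bI_r$. By the min--max
principle, the diagonal matrix $\bLambda$ in the eigenvalue equation
$\hB\bLambda=\hM\hB$ has all its diagonal entries at least $c_1N-\varepsilon$.
Multiply this equation by $\bQ^\star$ and use $\bQ^\star\Mpop=\bQ^\star\bS$:
\[
  \bQ^\star\hB\bLambda
  =(\bQ^\star\bS\bQ^\star)\,\bQ^\star\hB+\bQ^\star\bS\bP^\star\hB
   +\bQ^\star(\hM-\Mpop)\hB .
\]
With $d=\|\bQ^\star\hB\|_\op$, taking norms gives
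$(c_1N-\varepsilon)d\le c_2Nd+\kappa\sqrt{qN}+\varepsilon$; this is trivially true
if $c_1N\le\varepsilon$. Since $d\le1$, on the event \eqref{eq:fluct} we obtain
\[
  d\le\frac{2\varepsilon+\kappa\sqrt{qN}}{(c_1-c_2)N}\le C\sqrt{\frac{q+t}{N}} .
\]

It remains to recall why $d$ bounds the distance between the projections. Let
$\hP=\hB\hB^\T$ and $\hQ=\bI_q-\hP$. Both $\|\bQ^\star\hP\|_\op^2$ and
$\|\bP^\star\hQ\|_\op^2$ equal $1-\sigma^2=d^2$, where $\sigma$ is the least
singular value of the square matrix $\bB^{\star\T}\hB$. As
$\hP-\bP^\star=\bQ^\star\hP-\bP^\star\hQ$, every $\bx\in\RR^q$ satisfies
\[
  \|(\hP-\bP^\star)\bx\|^2=\|\bQ^\star\hP\bx\|^2+\|\bP^\star\hQ\bx\|^2
  \le d^2\bigl(\|\hP\bx\|^2+\|\hQ\bx\|^2\bigr)=d^2\|\bx\|^2 .
\]
Theorem~\ref{thm:main} follows. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We use Le Cam's two-point argument \citep[Chapter~2]{Tsybakov2009}. Choose unit
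vectors $\bb_0,\bb_1$ at angle $\theta=\sqrt{t/(n+n_1)}\le1$, and let $\Pr_j$
denote probability when $\bB^\star=\bb_j$. Since
$\|\bb_0\bb_0^\T-\bb_1\bb_1^\T\|_\op=\sin\theta>2\theta/3$, the events
\[
  G_j=\bigl\{\|\hB\hB^\T-\bb_j\bb_j^\T\|_\op\le\theta/3\bigr\},\qquad j=0,1,
\]
are disjoint. Given $\tL^\star$, the two laws of $(\bY,\tY)$ are Gaussian with
covariance $\bI/4$, and their means are at distance
$D=\sqrt{n+n_1}\,\|\bb_0-\bb_1\|\le\sqrt t$. Their densities cross on the
hyperplane halfway between the means, so their total variation distance is
$1-2\Phi(-D)$. Averaging over $\tL^\star$, we get
\[
  \Pr\nolimits_0(G_0^c)+\Pr\nolimits_1(G_1^c)
  \ge\Pr\nolimits_0(G_0^c)+\Pr\nolimits_1(G_0)
  \ge2\Phi(-D)\ge2\Phi(-\sqrt t).
\]
One of the two terms on the left is therefore at least $\Phi(-\sqrt t)$. \qed

\end{document}
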